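\documentclass[letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\lo}{\underline\theta}
\newcommand{\up}{\overline\theta}
\DeclareMathOperator{\clip}{clip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\title{Shortest Distribution-Free Confidence Intervals\\ for Local Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Weighted Quantile interval of Jang and Cand\`es for a kernel-localized quantile has asymptotic coverage and is optimal among unbiased intervals. We construct an interval that has finite-sample coverage, at each location and under every distribution, and that is shorter to first order at fine resolutions. Its length, averaged over locations, is asymptotically never larger than that of the Weighted Quantile interval, however rough the quantile curve is. When the curve has smoothness $s$ and the bandwidth satisfies $nh^{2s+d}\to0$, the ratio of lengths tends to an explicit constant, equal to $0.808$ at the $90\%$ level. No valid confidence set has a smaller ratio, even if it is designed for the true distribution. The method does not use $s$. The condition on the bandwidth is sharp: over a H\"older ball, the minimax ratio lies strictly between this constant and one when $nh^{2s+d}$ is of order one, and equals one when $nh^{2s+d}\to\infty$.
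\end{abstract}

\section{Introduction}
\subsection{Motivation}
In the cholesterol trial studied by \citet{EF}, each patient took some fraction of a prescribed dose. Suppose we want the median response of patients whose compliance is close to $50\%$. \citet{JC} make this question precise by weighting the population with a kernel centered at $50\%$, and they obtain confidence intervals for the resulting \emph{local quantile} without a regression model.

Their intervals ignore patients outside the window of the kernel. This seems unavoidable, since without assumptions the response at $30\%$ or $70\%$ compliance places no constraint on the response at $50\%$. Yet those patients can help. A two-sided interval divides its error probability between two tails, and any division is valid if it is chosen independently of the responses in the window. If the other patients predict the target well, they tell us which tail to use for each candidate value. A good prediction shortens the interval, and a bad one does not affect coverage.

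We determine how much can be gained in this way and at which resolutions. We also show that the gain can be had with no asymptotic loss in average length when prediction fails.

\subsection{Problem statement}
We observe i.i.d.\ pairs $(X_i,Y_i)\sim P$ in $\R^d\times\R$, $i\le n$. Fix $p\in(0,1)$, $\alpha\in(0,1/2)$, and a bounded Borel kernel $K\ge0$ that integrates to one and vanishes outside $[-1,1]^d$. For a bandwidth $h$ and a location $x$, put
\[
L_x=\frac{K((x-X)/h)}{\sup K},\qquad Q_x(y)=\frac{\E[L_xI(Y\le y)]}{\E L_x},\qquad \theta(x)=\inf\{y:Q_x(y)\ge p\}.
\]
The target is $\theta(x)$, and $B_x=x+[-h,h]^d$ is its window. A possibly randomized confidence set $C(x)$ is \emph{valid} if $\pr(\theta(x)\in C(x))\ge1-\alpha$ for every $P$ with $\E L_x>0$. Sets are assumed jointly measurable, and $|C|$ is Lebesgue measure.

We write $\Phi$, $\varphi$ and $z_a$ for the standard normal distribution function, density and $a$-quantile, and set
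\begin{equation}\label{eq:kappa}
z=z_{1-\alpha/2},\qquad z_*=z_{1-\alpha},\qquad \kappa_\alpha=\frac{(1-\alpha)z_*+\varphi(z_*)}{z}.
\end{equation}
Numerically, $\kappa_{0.1}=0.808$ and $\kappa_{0.05}=0.850$.

\subsection{Summary of key results}
For fixed $h$, Theorems 2.3 and 2.7 of \citet{JC} show that the Weighted Quantile (WQ) interval has asymptotic coverage and is asymptotically most accurate among \emph{unbiased} intervals. Our main result, Theorem~\ref{thm:main}, concerns a single procedure, the Adaptive Tilting method. It is valid for all $n$, $h$ and $P$, and for fixed $h$ it is asymptotically equivalent to WQ. When the quantile curve has smoothness $s$, its length relative to WQ, averaged over locations, behaves as follows.
\begin{center}
\begin{tabular}{lll}
Resolution & Adaptive Tilting & Lower bound for all valid sets\\\hline
$nh^{2s+d}\to0$ & $\kappa_\alpha$ & $\kappa_\alpha$, at every regular distribution\\
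$nh^{2s+d}\asymp1$ & less than $1$ & more than $\kappa_\alpha$, over a H\"older ball\\
$nh^{2s+d}\to\infty$ & at most $1$ & $1$, over a H\"older ball
\end{tabular}
\end{center}
In the first regime the method is asymptotically uniformly most accurate among \emph{all} valid sets, at all but a vanishing fraction of locations. At the $90\%$ level, WQ would need $53\%$ more observations to reach the same length. For piecewise infinitely smooth regression models, this regime includes every bandwidth $h=n^{-\gamma}$ with $0<\gamma<1/d$.

Section~\ref{sec:tilt} introduces the tilted interval and the lower bound $\kappa_\alpha$. Section~\ref{sec:adapt} selects the tilt from the data. Section~\ref{sec:minimax} proves that the threshold on $h$ is sharp.

\subsection{Past/related works}
\paragraph{Finite-sample validity and efficiency}
\citet{JC} asked whether finite-sample validity is compatible with the efficiency of WQ. Testing a value of $\theta(x)$ amounts to testing the mean of a bounded variable, so the literature on bounded means applies. Valid intervals with the length of the usual normal interval go back to \citet{RW}; see also \citet{AM}, \citet{MR} and \citet{ZD}. \citet{VT} proved that the test of \citet{Gaffke} is valid, and \citet{Ming} proved that the associated interval is efficient. An affirmative answer to the question follows quickly from these results, and we use it as our starting point. For weighted quantiles, \citet{Pour} gives process limits, approximation rates and bootstrap calibration. For our problem, the efficiency guarantees in these papers correspond to the length of WQ. Our contribution is to go below that length.

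\paragraph{Short intervals at a favored parameter}
The constant $\kappa_\alpha$ is due to \citet{Pratt61}, who minimized the expected length of an interval for a normal mean at one prespecified value. It also appears in the efficiency bounds of \citet{AK}. Our tilted interval is a relative of Pratt's and of its bounded modification by \citet{BHS}. The idea of choosing the division of the error probability from other groups is due to \citet{YH}, and \citet{BH} apply it to spatial data. Those papers use normal sampling models and a hierarchical model for the group means. Here coverage needs no model, and the guarantee against loss of length holds for arbitrary nonrandom quantile curves. To our knowledge this guarantee, the adaptive attainment of $\kappa_\alpha$ for local quantiles, and the threshold on the bandwidth are new.

\paragraph{Adaptive nonparametric inference}
Coverage over a large class usually prevents the rate of an interval from adapting to smoothness \citep{Low}. One response is to require coverage only on average over locations \citep{CLM}. We keep coverage at each location and average only the length. The constant then adapts, although the rate does not.

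\section{Tilted Quantile method}\label{sec:tilt}
Proofs not given in the text are in Appendix~\ref{app}. In this section we suppress $x$ from the notation.

\subsection{Method}
Let $W_i(y)=L_i\{I(Y_i\le y)-p\}$, where $L_i$ is the weight of observation $i$, and let $W(y)$ be a generic copy. The weighted sample quantile is $\hat\theta=\inf\{y:\sum_iW_i(y)\ge0\}$; we set it to zero if all weights vanish. Let $E_0,\dots,E_n$ be independent standard exponential variables, and let $\pr_E$ denote probability over them alone. Define the nondecreasing functions
\[
G^-(y)=\pr_E\Big(\sum_{i=1}^nE_iW_i(y)+(1-p)E_0\ge0\Big),\qquad
G^+(y)=\pr_E\Big(\sum_{i=1}^nE_iW_i(y)-pE_0\ge0\Big),
\]
and, for $a\in[0,\alpha]$, the extended real numbers
\begin{equation}\label{eq:bounds}
\lo(a)=\inf\{y:G^-(y)\ge a\},\qquad \up(a)=\inf\{y:G^+(y)\ge1-a\}.
\end{equation}
These depend only on the observations with positive weight. As $a$ grows, $\lo(a)$ increases and $\up(a)$ decreases. Also $\lo(\alpha)\le\up(\alpha)$, $\lo(0)=-\infty$ and $\up(0)=\infty$.

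We use the following theorem of \citet{VT}, in the form given by \citet[equation (2) and Theorem 2.1]{Ming}. \emph{If $e_1,\dots,e_n$ are independent, nonnegative and have means at most one, then $\pr_E(\sum_i(e_i-1)E_i\le E_0)$ is at most $a$ with probability at most $a$, for every $a\in[0,1]$.}

Let $\mathcal G_x$ be the $\sigma$-field generated by the indicators $I(X_i\in B_x)$, the pairs with $X_i\notin B_x$, and any external randomization.

\begin{lem}\label{lem:one}
If $\E L>0$ and $a\in[0,\alpha]$ is $\mathcal G_x$-measurable, then $\pr(\lo(a)>\theta\mid\mathcal G_x)\le a$ and $\pr(\up(a)<\theta\mid\mathcal G_x)\le a$.
\end{lem}
\begin{proof}
Given $\mathcal G_x$, the pairs in the window are i.i.d.\ from $P(\cdot\mid X\in B_x)$ and the others have weight zero. Since $Q(\theta-)\le p\le Q(\theta)$, each of the sequences
\[
e_i=1-W_i(\theta)/(1-p),\qquad e_i'=1+W_i(\theta-)/p
\]
is conditionally independent and nonnegative, with conditional means at most one. Their $p$-values in the quoted theorem are $G^-(\theta)$ and $1-G^+(\theta-)$. Finally, $\lo(a)>\theta$ implies $G^-(\theta)<a$, and $\up(a)<\theta$ implies $1-G^+(\theta-)\le a$.
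\end{proof}

Algorithm~\ref{alg:tilt} moves each endpoint toward a pilot estimate, within limits set by a parameter $a$. We write $\clip(t;b,c)=\min\{\max\{t,b\},c\}$.

\begin{algorithm}[ht]
\KwIn{Data, location $x$, bandwidth $h$, and a $\mathcal G_x$-measurable pilot $\tilde\theta\in\R$ and parameter $a\in[0,\alpha/2]$.}
\textbf{Process:}
\begin{enumerate}
\item Compute the bounds \eqref{eq:bounds} at levels $a$ and $\alpha-a$.
\item Set $C(\tilde\theta,a)=\big[\clip(\tilde\theta;\lo(a),\lo(\alpha-a)),\ \clip(\tilde\theta;\up(\alpha-a),\up(a))\big]$.
\end{enumerate}
\KwOut{The interval $C(\tilde\theta,a)$.}
\caption{Tilted Quantile Algorithm}\label{alg:tilt}
\end{algorithm}

For $a=\alpha/2$ the pilot plays no role, and we obtain the \emph{untilted} interval $C_0=[\lo(\alpha/2),\up(\alpha/2)]$. In all cases $C(\tilde\theta,a)\subset[\lo(a),\up(a)]$.

\begin{thm}\label{thm:valid}
The output of Algorithm~\ref{alg:tilt} is valid for every $n$.
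\end{thm}
\begin{proof}
Condition on $\mathcal G_x$. If $\tilde\theta\le\theta$, noncoverage implies $\lo(a)>\theta$ or $\up(\alpha-a)<\theta$. If $\tilde\theta>\theta$, it implies $\lo(\alpha-a)>\theta$ or $\up(a)<\theta$. In either case Lemma~\ref{lem:one} bounds its probability by $\alpha$.
\end{proof}

\subsection{Optimality}
We now let $P$, $h$ and $x$ depend on $n$. Put $V=n\E[W(\theta)^2]$. The sequence is \emph{regular}, with standard error $\omega=\omega_n>0$, if
\begin{equation}\label{eq:reg}
V\to\infty\qquad\text{and}\qquad V^{-1/2}\,n\E[W(\theta+u\omega)]\to u\quad\text{for every }u\in\R.
\end{equation}
By monotonicity, the second limit is locally uniform in $u$. If $P,h,x$ are fixed and $Q'(\theta)>0$, then \eqref{eq:reg} holds with
\begin{equation}\label{eq:omega}
\omega=\frac{\sqrt V}{n\,\E[L]\,Q'(\theta)},
\end{equation}
and $n\omega^2$ is the efficiency bound of \citet{JC}. Lemma~\ref{lem:suff} covers shrinking bandwidths.

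\begin{lem}\label{lem:exp}
Along a regular sequence, $Z_n=-V^{-1/2}\sum_iW_i(\theta)$ converges in law to $\mathcal N(0,1)$, and
\[
\frac{\hat\theta-\theta}{\omega}=Z_n+o_p(1),\quad
\frac{\lo(a)-\theta}{\omega}=Z_n-z_{1-a}+o_p(1),\quad
\frac{\up(a)-\theta}{\omega}=Z_n+z_{1-a}+o_p(1),
\]
uniformly for $a$ in compact subsets of $(0,\alpha]$. The equal-tailed WQ interval has endpoints $\theta+\omega(Z_n\pm z+o_p(1))$. For finitely many regular sequences with disjoint windows, the variables $Z_n$ converge jointly to independent normals.
\end{lem}

Thus WQ and $C_0$ both have length $2z\omega(1+o_p(1))$. Both cover the false value $\theta+u\omega$ with limiting probability
\[
\beta^{\rm wq}(u)=\Phi(z-u)-\Phi(-z-u).
\]
The benchmark for all valid sets is $\beta^*(u)=\Phi(z_*-|u|)$, which is strictly smaller for $u\ne0$. Direct integration gives $\int\beta^{\rm wq}=2z$ and $\int\beta^*=2z\kappa_\alpha$. Valid intervals can be unbounded with small probability, so we truncate lengths and remove the truncation after taking the limit in $n$.

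\begin{thm}\label{thm:lower}
Let $C_n$ be valid. Along every regular sequence, and for all $u_n\to u\neq0$,
\[
\liminf_n\pr(\theta+u_n\omega\in C_n)\ge\beta^*(u),\qquad
\lim_{M\to\infty}\liminf_n\E\min\Big\{\frac{|C_n|}{2z\omega},M\Big\}\ge\kappa_\alpha.
\]
\end{thm}

To compute the length of the tilted interval, fix $a$ and put
\[
z_-=z_{1-\alpha+a},\qquad z_+=z_{1-a},\qquad \delta_n=(\tilde\theta-\theta)/\omega-Z_n.
\]
By Lemma~\ref{lem:exp}, the standardized endpoints are $Z_n-\clip(-\delta_n;z_-,z_+)$ and $Z_n+\clip(\delta_n;z_-,z_+)$, up to $o_p(1)$. Since $z_->0$,
\begin{equation}\label{eq:len}
|C(\tilde\theta,a)|/\omega=z_-+\clip(|\delta_n|;z_-,z_+)+o_p(1).
\end{equation}

\begin{prop}\label{prop:attain}
Along a regular sequence with $\tilde\theta-\theta=o_p(\omega)$, the interval $C(\tilde\theta,0)$ attains both bounds of Theorem~\ref{thm:lower}.
\end{prop}
\begin{proof}
For $u>0$, with probability tending to one, $\theta+u_n\omega$ is covered exactly when it is at most $\up(\alpha)$. This event has limiting probability $\Phi(z_*-u)$. The case $u<0$ is symmetric. By \eqref{eq:len}, the standardized length converges in law to $z_*+\max\{|Z|,z_*\}$ with $Z\sim\mathcal N(0,1)$. The mean of this variable is $2z_*+2\int_{z_*}^\infty(1-\Phi)=2z\kappa_\alpha$.
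\end{proof}

\section{Adaptive Tilting method}\label{sec:adapt}
With a poor pilot, the tilted interval is longer than WQ. We therefore choose the pilot and the tilt by looking at the lengths they produce at other locations. Length is observable, so no model is needed for this comparison.

\subsection{Choosing the pilot and the tilt}
Let $\mathbf e_i$ be the $i$th coordinate vector. For positive integers $r$ and $T$, define
\begin{equation}\label{eq:pilot}
\tilde\theta_{i,r,T}(x)=\frac1{2T}\sum_{0<|t|\le T}\ \sum_{l=1}^r(-1)^{l-1}\binom rl\hat\theta(x+3hlt\,\mathbf e_i).
\end{equation}
This is an average of polynomial extrapolations from windows disjoint from $B_x$.

For $h<1$, let $q=\lceil\log(1/h)\rceil$. The \emph{library} consists of all $j=(i,r,T,a)$ with $i\le d$, with $r,T\le q$, and with $a=\alpha b/(2b')$ for integers $1\le b\le b'\le q$. It has at most $dq^4$ members. Let $C_j(x)=C(\tilde\theta_{i,r,T}(x),a)$, and define the capped relative length
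\[
R_j(x)=\min\Big\{\frac{|C_j(x)|}{|C_0(x)|},\ m(a)\Big\},\qquad m(a)=1+\frac{z_{1-a}}z,
\]
with $0/0=\infty/\infty=1$. Partition $\R^d$ into a grid of cubes of side $\sqrt h$, called cells.

\begin{algorithm}[ht]
\KwIn{Data, location $x$, bandwidth $h$.}
\textbf{Process:}
\begin{enumerate}
\item If $h>1/\log(n+2)$, set $\widehat C(x)=C_0(x)$ and stop.
\item Let $\Gamma$ be the cell containing $x$. For each $j$ in the library, compute
\[
\bar R_j^{-x}=\frac1{|\Gamma|}\int_\Gamma R_j(x')\,I\{\|x'-x\|_\infty>(3q^2+2)h\}\,dx'.
\]
\item Draw $\hat\jmath$ with probabilities $\pi_j(x)\propto\exp(-h^{-1/4}\bar R_j^{-x})$, and set $\widehat C(x)=C_{\hat\jmath}(x)$.
\end{enumerate}
\KwOut{The interval $\widehat C(x)$.}
\caption{Adaptive Tilting Algorithm}\label{alg:adapt}
\end{algorithm}

Leaving out a neighborhood of $x$ preserves coverage. The random draw makes the choice insensitive to what was left out, as in the exponential mechanism of \citet{MT}. This gives an oracle inequality with no assumptions.

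\begin{prop}\label{prop:oracle}
Let $h\le1/\log(n+2)$. For every data set and every cell $\Gamma$,
\[
\frac1{|\Gamma|}\int_\Gamma\sum_j\pi_j(x)R_j(x)\,dx\le e^{\epsilon_1}\Big\{\min_j\frac1{|\Gamma|}\int_\Gamma R_j(x)\,dx+\epsilon_2\Big\}\le e^{\epsilon_1}(1+\epsilon_2),
\]
where $\epsilon_1=h^{-1/4}m(\alpha/(2q))\{(6q^2+4)\sqrt h\}^d$ and $\epsilon_2=h^{1/4}\log(dq^4)$. Both tend to zero with $h$.
\end{prop}
\begin{proof}
Let $\lambda=h^{-1/4}$, let $\bar R_j$ be the average of $R_j$ over $\Gamma$, and let $\pi_j\propto e^{-\lambda\bar R_j}$. Step 2 omits at most a fraction $\{(6q^2+4)\sqrt h\}^d$ of the cell, so $0\le\lambda(\bar R_j-\bar R_j^{-x})\le\epsilon_1$. Hence $\pi_j(x)\le e^{\epsilon_1}\pi_j$ for every $x$, and the left side is at most $e^{\epsilon_1}\sum_j\pi_j\bar R_j$. Next,
\[
\lambda\sum_j\pi_j\bar R_j=-\sum_j\pi_j\log\pi_j-\log\sum_je^{-\lambda\bar R_j}\le\log(dq^4)+\lambda\min_j\bar R_j.
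\]
The rules with $a=\alpha/2$ have $R_j\equiv1$, which gives the last inequality.
\end{proof}

\subsection{Coverage and length}
Let $A$ be a fixed compact box of positive volume. A sequence $(P_n,h_n)$ is \emph{regular on $A$} if there are an open box $U\supset A$ and measurable functions $\omega_n(x)$ with two properties. First, every sequence $x_n\in U$ is regular with standard error $\omega_n(x_n)$. Second, $\omega_n(x)\sqrt{nh_n^d}$ is bounded away from zero and infinity, uniformly in $x\in U$ and large $n$.

We measure length relative to WQ by
\[
\rho_{n,M}(C)=\frac1{|A|}\int_A\E\min\Big\{\frac{|C(x)|}{2z\omega_n(x)},M\Big\}dx,\qquad
\overline\rho(C)=\lim_{M\to\infty}\limsup_n\rho_{n,M}(C),
\]
and define $\underline\rho$ in the same way with $\liminf$. Lemma~\ref{lem:exp} gives $\underline\rho=\overline\rho=1$ for WQ. Theorem~\ref{thm:lower} and Fatou's lemma give $\underline\rho(C)\ge\kappa_\alpha$ for every valid $C$.

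Write $\Delta_v^r\theta(x)=\sum_{l=0}^r(-1)^l\binom rl\theta(x+lv)$. When $h\to0$, we call the quantile curve \emph{$s$-smooth on $A$}, for $s>0$, if there are $i$ and $r$ such that
\[
\Delta^r_{3ht\mathbf e_i}\theta(x)=O_p(h^s)\quad\text{for each fixed integer }t,
\]
where $x$ is drawn uniformly from $A$. This requires smoothness in one coordinate direction only, and it permits jumps.

Below, a $C^s$ norm bounds the derivatives up to order $\lceil s\rceil-1$ and the H\"older constants of exponent $s-\lceil s\rceil+1$ of the highest ones.

\begin{lem}\label{lem:suff}
Let $nh^d\to\infty$, let $U\supset A$ be an open box, and let $U_n=U+[-h,h]^d$. All bounds below are uniform in $n$.
\begin{enumerate}[(a)]
\item Suppose $X$ has a density $f_X$ bounded away from zero and infinity on $U_n$. Suppose a bounded interval $J$ contains a neighborhood of fixed radius of every $\theta(x)$, $x\in U$. Suppose that, for $x\in U_n$, the functions $F(y\mid x)=\pr(Y\le y\mid X=x)$ have derivatives on $J$ that are uniformly equicontinuous in $y$ and bounded away from zero and infinity. Then the sequence is regular on $A$, with $\omega$ given by \eqref{eq:omega}.
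\item If, in addition, $g(x,y)=f_X(x)\{F(y\mid x)-p\}$ has bounded $C^s$ norm on $U_n\times J$, then $|\Delta_v^{\lceil s\rceil}\theta(x)|\le C\|v\|^s$ for $x\in A$ and small $v$.
\end{enumerate}
\end{lem}

Part (a) asks for no continuity in $x$. The simulation models of \citet{JC} have bounded, piecewise $C^\infty$ signals and Gaussian noise. They satisfy (a) on any $A\subset(0,1)$ when $h\to0$ and $nh\to\infty$. Applying (b) away from the break points shows that they are $s$-smooth for every $s$.

\begin{thm}[Main theorem]\label{thm:main}
Let $\widehat C$ be the output of Algorithm~\ref{alg:adapt}.
\begin{enumerate}[(a)]
\item For all $P,n,h,x$ with $\E L_x>0$, we have $\pr(\theta(x)\in\widehat C(x))\ge1-\alpha$.
\item If $P,h,x$ are fixed and $Q_x'(\theta(x))>0$, the endpoints of $\widehat C(x)$ and of the WQ interval differ by $o_p(n^{-1/2})$.
\end{enumerate}
Suppose now that $(P_n,h_n)$ is regular on $A$.
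\begin{enumerate}[(a),resume]
\item Without any smoothness assumption, $\overline\rho(\widehat C)\le1$.
\item If the quantile curve is $s$-smooth on $A$ and $nh^{2s+d}=O(1)$, then $\overline\rho(\widehat C)<1$.
\item If the quantile curve is $s$-smooth on $A$ and $nh^{2s+d}\to0$, then $\underline\rho(\widehat C)=\overline\rho(\widehat C)=\kappa_\alpha$. Moreover, for every $M$,
\[
\int_A\int_{-M}^M\Big|\pr\big(\theta(x)+u\omega_n(x)\in\widehat C(x)\big)-\beta^*(u)\Big|\,du\,dx\to0.
\]
\end{enumerate}
\end{thm}

The box $A$ is not an input to the algorithm. A rough region therefore does not prevent the full gain in a smooth region.

\section{Indistinguishable distributions and the critical resolution}\label{sec:minimax}
At coarse resolutions, a smooth perturbation inside one window can move the target by many standard errors while leaving the data elsewhere unchanged. We now show that this rules out any uniform gain.

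Let $A=[0,1]^d$. Let $\mathcal P_s$ contain the laws for which $X$ is uniform on $[-1,2]^d$ and $Y$ has conditional density $1+\gamma(x,y)$ on $[0,1]$, with $\|\gamma\|_{C^s}\le1/2$. Take $\omega$ from \eqref{eq:omega}, and define
\[
\mathfrak R_s=\lim_{M\to\infty}\liminf_n\ \inf_{C\text{ valid}}\ \sup_{P\in\mathcal P_s}\rho_{n,M}(C),\qquad
\widehat{\mathfrak R}_s=\lim_{M\to\infty}\limsup_n\ \sup_{P\in\mathcal P_s}\rho_{n,M}(\widehat C).
\]
Validity is still required under all distributions. The class $\mathcal P_s$ enters only through length.

\begin{thm}\label{thm:minimax}
Let $s>0$, $h_n\le1/2$ and $nh_n^d\to\infty$.
\begin{enumerate}[(a)]
\item If $nh^{2s+d}\to0$, then $\mathfrak R_s=\widehat{\mathfrak R}_s=\kappa_\alpha$.
\item If $nh^{2s+d}$ is bounded away from zero and infinity, then $\kappa_\alpha<\mathfrak R_s\le\widehat{\mathfrak R}_s<1$.
\item If $nh^{2s+d}\to\infty$, then $\mathfrak R_s=\widehat{\mathfrak R}_s=1$.
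\end{enumerate}
\end{thm}

Part (c) includes fixed bandwidths. In that case it supports the optimality of WQ among all valid sets, in the minimax sense. Parts (a) and (b) show where this optimality ends.

\section{Discussion}
Observations outside a window can shorten a distribution-free interval for a local quantile by the factor $\kappa_\alpha$, and by no more. One procedure obtains this factor whenever it is attainable over a H\"older ball, without knowing the smoothness.

The results have limits. Coverage holds at each location, but the length guarantees of Theorem~\ref{thm:main}(c)--(e) are averages over locations, and an individual interval can be longer than WQ. The gain requires a compactly supported kernel and, for Algorithm~\ref{alg:adapt}, a shrinking bandwidth. The library and the other tuning choices were made for the proofs, and we have not studied them numerically. Finally, we have not identified the minimax constant at the critical resolution $nh^{2s+d}\asymp1$.

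\appendix
\section{Deferred proofs}\label{app}
Both lower bounds use the following form of the Neyman--Pearson lemma.

\begin{lem}\label{lem:np}
Let $\Lambda_n$ be likelihood ratios that converge in law, under the null, to a variable $\Lambda$ with a continuous distribution. Let $c>0$ satisfy $\pr(\Lambda\le c)=1-\alpha$. If $\phi_n\in[0,1]$ and $\E_0\phi_n\ge1-\alpha$, then
\[
\liminf_n\E_0[\phi_n\Lambda_n]\ge\E[\Lambda I(\Lambda\le c)].
\]
If $\E_0[\phi_n\Lambda_n]$ converges to this bound, then $\phi_n-I(\Lambda_n\le c)\to0$ in null probability.
\end{lem}
\begin{proof}
Take expectations in the identity
\[
\phi_n\Lambda_n=c\phi_n-(c-\Lambda_n)_++|\Lambda_n-c|\,|\phi_n-I(\Lambda_n\le c)|,
\]
and note that $c(1-\alpha)-\E(c-\Lambda)_+=\E[\Lambda I(\Lambda\le c)]$. For the second claim, the expectation of the last term must vanish, and $\Lambda$ has no atom at $c$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exp}}
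Put $S(u)=V^{-1/2}\sum_iW_i(\theta+u\omega)$ and $H(u)=V^{-1}\sum_iW_i(\theta+u\omega)^2$. The summands of $Z_n=-S(0)$ are bounded by $V^{-1/2}$. Also $\E Z_n\to0$ and $\operatorname{Var}Z_n=1-(\E Z_n)^2/n\to1$. For disjoint windows the product of the two scores is zero, so the covariance is $-\E Z_n\,\E Z_n'/n\to0$. The Lindeberg theorem gives the marginal and joint limits.

The difference $D=W(\theta+u\omega)-W(\theta)$ has constant sign and $|D|\le1$. Hence $n\E D^2\le n|\E D|=O(\sqrt V)=o(V)$. By Chebyshev's inequality,
\begin{equation}\label{eq:S}
S(u)=u-Z_n+o_p(1).
\end{equation}
The same bound gives $\E H(u)\to1$, and $\operatorname{Var}H(u)\le\E H(u)/V\to0$.

Given the data, apply the Berry--Esseen theorem to $\sum_i(E_i-1)W_i(\theta+u\omega)$. Its error is at most a constant times $(VH(u))^{-1/2}$. Since $E_0/\sqrt V\to0$,
\begin{equation}\label{eq:G}
G^\pm(\theta+u\omega)=\Phi(u-Z_n)+o_p(1).
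\end{equation}
The left sides of \eqref{eq:S} and \eqref{eq:G} are monotone in $u$, so both expansions hold uniformly on compact sets. Their leading terms are continuous and strictly increasing, and $Z_n$ is tight. Inverting them gives the expansions of $\hat\theta$, $\lo$ and $\up$.

The WQ endpoints can be written as $\inf\{y:\sum_iW_i(y)\ge\pm z\hat V^{1/2}\}$, where $\hat V=\sum_iW_i(\hat\theta)^2$. By the locally uniform form of \eqref{eq:S},
\[
|\hat V-VH(0)|\le\sum_i|W_i(\hat\theta)-W_i(\theta)|=\sqrt V\,|S((\hat\theta-\theta)/\omega)-S(0)|=O_p(\sqrt V).
\]
Thus $\hat V/V\to1$ in probability, and inverting \eqref{eq:S} once more finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $y=\theta+u_n\omega$, $W=W(y)$, $\mu=\E W$ and $t=\mu/\operatorname{Var}W$. As in the preceding proof, $n\operatorname{Var}W/V\to1$. Thus $t\sqrt V\to u$ and $t\to0$. For large $n$, define
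\[
dP'=\{1-t(W-\mu)\}\,dP.
\]
Then $\E'W=0$. Choose a covariate value $x'$ with positive weight. Under $(1-\epsilon)P'+\epsilon\delta_{(x',y)}$, the mean of $W(y)$ is positive and that of $W(y-)$ is negative, so the target equals $y$. Applying validity and letting $\epsilon\downarrow0$ gives $P'(y\in C_n)\ge1-\alpha$.

Under $P'$, the statistic $\zeta_n=V^{-1/2}\sum_iW_i(y)$ converges in law to $\mathcal N(0,1)$. A second-order expansion of the logarithm gives
\[
\log\frac{dP^n}{dP'^n}=t\sum_i(W_i-\mu)+\frac{t^2}2\sum_i(W_i-\mu)^2+o_p(1)=u\zeta_n-\frac{u^2}2+o_p(1).
\]
Apply Lemma~\ref{lem:np} with null $P'^n$ and $\phi_n=\pr(y\in C_n\mid\text{data})$. The resulting bound is $\Phi(z_*-|u|)$, which proves the first claim. For the second, use
\begin{equation}\label{eq:pratt}
\E\min\{|C_n|/\omega,2M\}\ge\int_{-M}^M\pr(\theta+u\omega\in C_n)\,du
\end{equation}
and Fatou's lemma.\qed

\medskip
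We record the case of equality for later use. If $\pr(y\in C_n)\to\beta^*(u)$, then Lemma~\ref{lem:np} and contiguity of $P^n$ to $P'^n$ give
\begin{equation}\label{eq:equality}
\phi_n-I\{\operatorname{sign}(u)\zeta_n\le z_*\}\to0\quad\text{in $P^n$-probability}.
\end{equation}
Under $P^n$, the limit law of $\zeta_n$ is $\mathcal N(u,1)$.

\subsection{Proof of Lemma~\ref{lem:suff}}
Uniformly in $x\in U$, we have $\E L_x\asymp\E L_x^2\asymp h^d$, and hence $V\asymp nh^d$. The function $Q_x$ is a mixture of conditional distribution functions. Its derivative on $J$ therefore inherits their bounds and their modulus of continuity. Thus $\omega\asymp(nh^d)^{-1/2}$ and $Q_x(\theta+u\omega)=p+Q_x'(\theta)u\omega+o(\omega)$ uniformly. This proves (a).

For (b), $\theta(x)$ solves $g_h(x,\theta(x))=0$, where $g_h(x,y)=\int K(v)g(x-hv,y)\,dv$. The $C^s$ norm of $g_h$ on $U\times J$ is bounded, and $\partial_yg_h$ is bounded below by a positive constant. It follows that $\theta$ is uniformly H\"older of exponent $\min(s,1)$. If $s>1$, the implicit function theorem gives $\nabla\theta=-(\nabla_xg_h/\partial_yg_h)(x,\theta(x))$. Repeated differentiation bounds the $C^s$ norm of $\theta$ near $A$. The bound on the differences follows from Taylor's theorem.\qed

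\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Parts (a) and (b).}
The quantity $R_j(x')$ uses only observations within sup-norm distance $(3q^2+1)h$ of $x'$. Thus $\bar R_j^{-x}$ uses no observation in $B_x$. The draw $\hat\jmath$ and all pilots at $x$ are therefore $\mathcal G_x$-measurable, and Theorem~\ref{thm:valid} proves (a). For fixed $h$, the algorithm eventually returns $C_0$, so Lemma~\ref{lem:exp} proves (b).

\paragraph{Reduction to a fixed rule, and part (c).}
Every sequence in $U$ is regular, so the remainders in Lemma~\ref{lem:exp} are small in probability uniformly in $x\in U$. Along indices with $h>1/\log(n+2)$ we have $\widehat C=C_0$, and (c) follows. We may therefore assume $h\le1/\log(n+2)$, which eventually holds in (d) and (e). In particular $h\to0$.

Fix $M$ and $\epsilon>0$. By Lemma~\ref{lem:exp}, with probability tending to one uniformly in $x$,
\[
0<|C_0|\le(1+\epsilon)2z\omega,\qquad \up(a)-\lo(a)\le m(a)|C_0|\quad\text{for all $a\le\alpha/2$ with }m(a)\le M.
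\]
On this event, $\min\{|C_j|/|C_0|,M\}\le R_j$ for every $j$. Indeed, if $m(a)\le M$ the cap is inactive, and if $m(a)>M$ the inequality is immediate. Consequently
\[
\rho_{n,M}(\widehat C)\le\frac{1+\epsilon}{|A|}\int_A\E\sum_j\pi_j(x)R_j(x)\,dx+o(1).
\]
Now fix a rule $j$; it belongs to the library for large $n$. Sum Proposition~\ref{prop:oracle} over the cells that meet $A$. Their union exceeds $A$ by a set of vanishing volume, on which $R_j\le m(a)$. We obtain
\begin{equation}\label{eq:reduce}
\overline\rho(\widehat C)\le\limsup_n\frac1{|A|}\int_A\E R_j(x)\,dx\qquad\text{for every fixed }j.
\end{equation}
Taking $a=\alpha/2$ proves (c).

\paragraph{The length of a fixed rule.}
Write \eqref{eq:pilot} as $\sum_{k\ne0}w_k\hat\theta(x_k)$, with $x_k=x+3hk\mathbf e_i$. For each $l$, the average over $t$ has $2T$ equal weights. The triangle inequality therefore gives $\|w\|_2\le2^r/\sqrt{2T}$. By Lemma~\ref{lem:exp},
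\[
\delta_n=b_n(x)+\sum_kw_k\frac{\omega(x_k)}{\omega(x)}Z_n(x_k)-Z_n(x)+o_p(1),\qquad
b_n(x)=-\frac1{2T\omega(x)}\sum_{0<|t|\le T}\Delta^r_{3ht\mathbf e_i}\theta(x).
\]
The windows are disjoint and the ratios of standard errors are bounded. Hence the Kolmogorov distance between the law of $\delta_n$ and $\mathcal N(b_n(x),1+\sigma_n(x)^2)$ tends to zero uniformly in $x$, where $\sigma_n(x)\le C2^r/\sqrt T$ and $C$ does not depend on $T$.

The leading term of \eqref{eq:len}, divided by $2z$, is smaller than $m(a)$. Since $R_j$ is bounded, we conclude that
\begin{equation}\label{eq:risk}
2z\,\E R_j(x)=\mathcal R_a(b_n(x),\sigma_n(x))+o(1)
\end{equation}
uniformly in $x\in A$. Here, with $Z\sim\mathcal N(0,1)$,
\[
\mathcal R_a(b,\sigma)=z_-+\E\clip\big(|b+\sqrt{1+\sigma^2}\,Z|;z_-,z_+\big).
\]

\paragraph{Part (d).}
Take $i,r$ from the smoothness condition and $T=1$. For $x$ uniform on $A$, we have $b_n(x)=O_p(\sqrt{nh^{2s+d}})=O_p(1)$. Thus, for some $B$ and all large $n$, $|b_n|\le B$ on at least half of $A$. On that half, $\pr(|b_n+\sqrt{1+\sigma_n^2}Z|\le z_*)\ge c>0$, with $c$ independent of $a$. As $z_-\ge z_*$, equations \eqref{eq:reduce} and \eqref{eq:risk} give
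\[
2z\,\overline\rho(\widehat C)\le z_-+z_+-\frac c2(z_+-z_-).
\]
For $a=\alpha/2-\eta$ we have $z_\pm=z\pm\eta/\varphi(z)+O(\eta^2)$. The right side is then $2z-c\eta/\varphi(z)+O(\eta^2)$. This is less than $2z$ for small $\eta>0$, and the library eventually contains such a value of $a$. The gap depends only on $\alpha$, $r$, $B$ and the bounds on $\omega\sqrt{nh^d}$.

\paragraph{Part (e).}
Now $b_n\to0$ in measure on $A$, for each fixed $T$. The function $\mathcal R_a$ is bounded, and $\mathcal R_a(b,\sigma)\le\mathcal R_a(0,0)+|b|+\sigma$. Hence
\[
2z\,\overline\rho(\widehat C)\le\mathcal R_a(0,0)+C2^r/\sqrt T.
\]
Let $T\to\infty$ and $a\downarrow0$. As in Proposition~\ref{prop:attain}, the right side tends to $2z\kappa_\alpha$. Theorem~\ref{thm:lower} gives the matching lower bound.

Let $\beta_n(x,u)$ be the probability in the last assertion. Theorem~\ref{thm:lower} gives $(\beta^*-\beta_n)_+\to0$ for each $x$ and $u\neq0$. By \eqref{eq:pratt} and the bound just proved,
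\[
\limsup_n\frac1{|A|}\int_A\int_{-M'}^{M'}\beta_n\,du\,dx\le\int_\R\beta^*(u)\,du.
\]
Since $|\beta_n-\beta^*|=\beta_n-\beta^*+2(\beta^*-\beta_n)_+$, for every $M'\ge M$ we obtain
\[
\limsup_n\frac1{|A|}\int_A\int_{-M}^M|\beta_n-\beta^*|\,du\,dx\le\int_{|u|>M'}\beta^*(u)\,du.
\]
Letting $M'\to\infty$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
Lemma~\ref{lem:suff} applies to every sequence in $\mathcal P_s$, with common constants. Applying Theorem~\ref{thm:main} to a nearly worst sequence gives all the upper bounds. Theorem~\ref{thm:lower} gives $\mathfrak R_s\ge\kappa_\alpha$. It remains to prove the lower bounds in (b) and (c).

\paragraph{A family of perturbations.}
Fix $\epsilon\in(0,1/4)$. Choose a smooth $\psi$ on $[0,1]$ with $\int\psi=0$ and $\int\psi^2=1$, such that $\Psi(y)=\int_0^y\psi$ satisfies
\[
-\Psi(p)\ge(1-\epsilon)\sqrt{p(1-p)}.
\]
Such a function is obtained by approximating $\{p-I(y\le p)\}/\sqrt{p(1-p)}$ in $L^2$. Choose a smooth $\chi\ge0$, compactly supported in $(0,1)^d$, with $\int\chi^2=1$ and $\int\chi\ge1-\epsilon$. For $b\in(0,1)$ and $k\in\mathbb Z^d$, put $\chi_k(x')=b^{-d/2}\chi(x'/(bh)-k)$. Let $P_\xi$ be the law with
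\[
\gamma(x',y)=\tau\,\psi(y)\sum_k\xi_k\chi_k(x'),\qquad \tau=\Big(\frac{3^d}{nh^d}\Big)^{1/2}.
\]
Only finitely many $k$ are relevant. The supports of the $\chi_k$ are disjoint, so
\begin{equation}\label{eq:holder}
\|\gamma\|_\infty\le C\tau\|\xi\|_\infty,\qquad \|\gamma\|_{C^s}\le C\|\xi\|_\infty(nh^{2s+d})^{-1/2},
\end{equation}
where $C$ depends on $s,d,b,\psi,\chi$.

For $x\in A$, let $c_k=\int K(v)\chi_k(x-hv)\,dv\ge0$. At most $D=\lceil2/b+2\rceil^d$ of these numbers are nonzero. They are the coefficients of $K$ in an orthonormal system, so $\|c\|_2\le\|K\|_2$. Fix $b$ so small that $\|c\|_2\ge(1-2\epsilon)\|K\|_2$ for all $x$ and $h$. This is possible for continuous compactly supported $K$, because Riemann sums give $\|c\|_2\to\|K\|_2\int\chi$ uniformly over shifts of the grid. The general case follows by $L^2$ approximation and Bessel's inequality.

Under $P_\xi$, uniformly over $x\in A$ and bounded $\|\xi\|_\infty$,
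\begin{equation}\label{eq:Qxi}
Q_x(y)=y+\tau\Psi(y)\langle c,\xi\rangle,\qquad \omega=(1+o(1))\,\tau\sqrt{p(1-p)}\,\|K\|_2.
\end{equation}
For a valid $C$, write $\mathcal L_x(\xi)=\E_\xi\min\{|C(x)|/(2z\omega),M\}$. It suffices to bound the mean of $\mathcal L_x(\xi)$ from below, uniformly in $x$, under a prior that is supported in $\mathcal P_s$ and does not depend on $x$. The limits below hold along arbitrary sequences of locations, bounded $\xi$ and valid sets. They are therefore uniform in all three.

\paragraph{Part (c).}
Fix $x$ and $\xi$, and let $\nu=c/\|c\|_2$. Define
\[
y_v=p+\tau|\Psi(p)|\,\langle c,\xi+v\nu\rangle.
\]
By \eqref{eq:Qxi}, the equation $Q_x(y_v)=p$ under $P_{\xi+t\nu}$ is linear in $t$. Its solution satisfies $t_v=v+o(1)$, uniformly for bounded $v$. The conditional density is positive, so $y_v$ is the target under $P_{\xi+t_v\nu}$. Take this law as the null.

The likelihood ratios of $P^n_{\xi+(t_v\pm u)\nu}$ to the null are $\prod_i(1\pm u\,\varsigma_i)$, where
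\[
\varsigma_i=\frac{\tau\psi(Y_i)\sum_k\nu_k\chi_k(X_i)}{1+\gamma(X_i,Y_i)}
\]
and $\gamma$ is that of the null. These variables are centered and uniformly $O(\tau)$, and $n\E\varsigma_1^2\to1$. The average of the two likelihood ratios thus converges in law to $e^{-u^2/2}\cosh(uZ)$. For $u\ne0$, Lemma~\ref{lem:np} gives
\[
\tfrac12\big\{P_{\xi+(t_v+u)\nu}(y_v\in C)+P_{\xi+(t_v-u)\nu}(y_v\in C)\big\}\ge\beta^{\rm wq}(u)-o(1).
\]
Fix $D_1>0$ and $D_2>D_1+1$. For $|v|\le D_2-D_1-1$, integration over $|u|\le D_1$ yields
\[
\int_{-D_2}^{D_2}P_{\xi+t\nu}(y_v\in C)\,dt\ge\int_{-D_1}^{D_1}\beta^{\rm wq}(u)\,du-o(1).
\]
The slope of $v\mapsto y_v$ lies between $(1-3\epsilon-o(1))\omega$ and $(1+o(1))\omega$. With $M=2D_2/z$, the segment $\{y_v:|v|\le D_2\}$ is shorter than $2zM\omega$. Integrating over $v$ gives
\[
\frac1{2D_2}\int_{-D_2}^{D_2}\mathcal L_x(\xi+t\nu)\,dt\ge(1-3\epsilon)\,\frac{D_2-D_1-1}{D_2}\cdot\frac1{2z}\int_{-D_1}^{D_1}\beta^{\rm wq}(u)\,du-o(1).
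\]
Choose $D_1$ and then $D_2$ so that the right side is at least $1-4\epsilon-o(1)$.

Now let the $\xi_k$ be independent and uniform on $[-\Xi,\Xi]$. For any fixed $\Xi$, \eqref{eq:holder} puts this prior in $\mathcal P_s$ for large $n$. A shift by $t\nu$ with $|t|\le D_2$ changes the prior by at most $D_2\sqrt D/(2\Xi)$ in total variation. Since $0\le\mathcal L_x\le M$, a sufficiently large $\Xi$ makes the prior mean of $\mathcal L_x$ at least $1-5\epsilon-o(1)$. As $\epsilon$ was arbitrary, $\mathfrak R_s\ge1$.

\paragraph{Part (b).}
Let the $\xi_k$ be independent fair signs multiplied by a constant $\Xi>0$. By \eqref{eq:holder}, the prior lies in $\mathcal P_s$ if $\Xi$ is small. Fix $x$ and condition on the signs with $c_k=0$. Let $P_+$ and $P_-$ be the laws whose remaining signs are all positive and all negative. Each has conditional prior probability at least $2^{-D}$.

The $\chi^2$ divergences between $P_+$ and $P_-$ are $O(1/n)$, so their $n$-fold products are mutually contiguous. The ratio of their values of $V$ tends to one, as does the ratio of their values of $\omega$. By \eqref{eq:Qxi}, their targets satisfy $c_1\le(\theta_+-\theta_-)/\omega\le c_2$ for positive constants $c_1,c_2$.

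Let $y$ lie in the middle third of $[\theta_-,\theta_+]$, and let $u_\pm=(y-\theta_\pm)/\omega$. We claim that there is a constant $\eta>0$ such that, for large $n$,
\begin{equation}\label{eq:gap}
P_+(y\in C)+P_-(y\in C)\ge\beta^*(u_+)+\beta^*(u_-)+\eta,
\end{equation}
uniformly in $x$, $y$, $C$ and the conditioned signs. If not, there is a subsequence along which $u_+$ converges to a negative limit, $u_-$ converges to a positive limit, and both probabilities attain the bound of Theorem~\ref{thm:lower}. By \eqref{eq:equality} and contiguity, the same $\phi_n$ is then asymptotically equal to both $I(\zeta_n\ge-z_*)$ and $I(\zeta_n\le z_*)$ under $P_+^n$. This is impossible, because $\zeta_n$ has a nondegenerate normal limit.

Finally, apply \eqref{eq:pratt} to every sign pattern. Use \eqref{eq:gap} for $P_\pm$ on the middle third, and Theorem~\ref{thm:lower} for all other patterns and values of $y$. Letting $n\to\infty$ and then $M\to\infty$, the prior mean of $\mathcal L_x$ is at least $\kappa_\alpha+2^{-D}\eta c_1/(6z)$. Hence $\mathfrak R_s>\kappa_\alpha$.\qed

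\end{document}
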